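# Sign Constraints Forfeit the Kernel Trick: Tight Pass Bounds for Learning Sign Constrained Linear Predictors

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A ridge-penalized linear predictor on $n$ examples can be learned from the Gram matrix, which takes one pass over the $d$ features to build. This paper proves that sign constraints destroy this property. With $S$ bits of memory, exact sign-constrained least squares takes $\Theta(n\log d/\log S)$ passes. The same lower bound shows that Clarkson's algorithm is an optimal streaming method for linear programming in the dimension and the number of constraints simultaneously. Polynomially many passes remain necessary at constant accuracy for all the usual losses. For smooth losses, the number of passes is the cube root of an $\ell_1$ condition number. The lower bounds are unconditional and cover all randomized algorithms.

**key words:** *sign constraints, empirical risk minimization, kernel trick, streaming algorithms, lower bounds, linear programming.*

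## 1. Introduction

Consider inputs $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb R^d$, convex losses $\phi_1,\dots,\phi_n$, and the regularized empirical risk

$$P(\boldsymbol w):=\frac\lambda2\|\boldsymbol w\|^2+\frac1n\sum_{i=1}^n\phi_i(\langle\boldsymbol w,\boldsymbol x_i\rangle).\tag{1}$$

Prior knowledge about the direction in which a feature acts can be imposed by fixing the sign of its weight. Takada et al. [18] showed that stochastic dual coordinate ascent (SDCA) keeps its iteration bound under such constraints. This suggests that sign constraints are computationally free.

One benefit of duality is missing from their algorithm, however. Unconstrained SDCA can run on the $n\times n$ Gram matrix, so the features can be read once and discarded. The constrained algorithm maintains a $d$-dimensional vector and returns to the features at every iteration. Is there a substitute for the Gram matrix under sign constraints, perhaps a much larger one that is rebuilt a few times?

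We prove that there is none, and determine how often the features must be reread.

- **Exact solutions.** With $S$ bits of memory, sign-constrained least squares takes $\Theta(n\log d/\log S)$ passes whenever $(n\log d)^C\le S\le d^{1/C}$, where $C$ is an absolute constant.
- **Constant accuracy.** For the square, log, hinge, quadratic hinge and smoothed hinge losses, any memory polynomial in $n$ forces $\Omega((n/\log n)^{1/3})$ passes. This holds even when $d$, the data entries and the condition number are polynomial in $n$.
- **A tight cube-root law.** In terms of an $\ell_1$ condition number $\kappa$, the second bound is $\Omega(\kappa^{1/3})$. A sampling algorithm attains it for smooth losses.

Section 2 reviews earlier work, and Section 3 sets up the problem and the model. Section 4 states the lower bounds, and Section 5 gives the algorithm. Section 6 compares the bounds, and Section 7 concludes. The theorems are proved in the appendices.

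## 2. Related work

Algorithms for sign-constrained learning were developed by Kato et al. [11], Tajima et al. [17] and Takada et al. [18], the first and last building on SDCA [16]. These works give upper bounds.

The closest results concern linear programs with $n$ variables and $d$ streamed constraints, studied by Chan and Chen [5] and Guha and McGregor [8]. Assadi, Karpov and Zhang [2] adapted Clarkson's algorithm [7] to use $O(nq)$ passes and $d^{1/q}\mathrm{poly}(n,\log d)$ memory. Their lower bound is planar, so it is tight only in constant dimension. Related communication bounds appear in [4], [9]. Polynomial pass lower bounds are known for some graph problems with subquadratic memory [1], which is too little to hold a Gram matrix. To our knowledge, no pass lower bound polynomial in $n$ was known for arbitrary polynomial memory. For approximate linear programming, an interior-point method uses $\widetilde O(\sqrt n\log(1/\epsilon))$ passes [13].

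Cube-root laws occur in other models. Simplex-based matrix games can be solved with $\widetilde O(\epsilon^{-2/3})$ matrix-vector products [10], with lower bounds in [12], [19]. Those bounds restrict the operations applied to the data, whereas ours restrict only memory.

We use the pointer chasing bound of Nisan and Wigderson [15], as sharpened by Yehudayoff [20]. Chains of nearly orthogonal vectors appear in Nemirovski's oracle lower bound [14]. The reweighting in our algorithm is Clarkson's, and its cube-root analysis is in the spirit of the energy argument of Christiano et al. [6].

## 3. Primal and dual problems

A non-positive weight becomes non-negative when its feature is negated. A free weight can be split into two non-negative weights without changing the optimal value. It therefore suffices to study

$$P_\star:=\inf_{\boldsymbol w\ge\boldsymbol 0}P(\boldsymbol w).$$

We also write $P_B:=\min\{P(\boldsymbol u):\boldsymbol u\ge\boldsymbol 0,\ \|\boldsymbol u\|_1\le B\}$.

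Let $\boldsymbol a_h\in\mathbb R^n$ list the values of the $h$th feature on the $n$ examples. Put $\langle\boldsymbol a,\boldsymbol b\rangle_n:=\langle\boldsymbol a,\boldsymbol b\rangle/n$, with norm $\|\cdot\|_n$, and let $\rho:=\max_h\|\boldsymbol a_h\|_n$. For $\lambda>0$, the problem restricted to features in $W\subseteq[d]$ has the dual objective [18]

$$D_W(\boldsymbol\alpha):=-\frac1{2\lambda}\sum_{h\in W}\big(\langle\boldsymbol a_h,\boldsymbol\alpha\rangle_n\big)_+^2-\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i).\tag{2}$$

The primal and dual optimal values coincide, and the optimizers satisfy $\lambda w_h=(\langle\boldsymbol a_h,\boldsymbol\alpha\rangle_n)_+$ for $h\in W$.

A *$p$-pass algorithm with memory $S$* knows the losses and $\lambda$. It reads the sequence $\boldsymbol a_1,\dots,\boldsymbol a_d$ at most $p$ times, carrying at most $S$ bits from one feature to the next. Computation and random bits are free. It must succeed with probability at least $2/3$ on every input.

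Without sign constraints, the positive part in (2) disappears, and the optimal value depends on the features only through $\sum_h\boldsymbol a_h\boldsymbol a_h^\top$. This also holds for $\lambda=0$. For integer entries bounded by $H$, **one pass and $O(n^2\log(dH))$ bits determine the unconstrained optimal value exactly.**

Our lower bounds concern estimates of the optimal value. They also apply to learners that output weights, since $P(\boldsymbol w)$ can be evaluated in a pass with $n+1$ running sums.

## 4. Lower bounds

### 4.1 Pointer chasing framework

Let $\Sigma:=\{0,\dots,M-1\}$. Alice holds $f_A:\Sigma\to\Sigma$ and Bob holds $f_B:\Sigma\to\Sigma$. Put $f_j:=f_A$ for odd $j$ and $f_j:=f_B$ for even $j$. Define $\nu_0:=0$ and $\nu_j:=f_j(\nu_{j-1})$.

**Fact 1** ([20]): There is an absolute constant $c\in(0,1]$ such that every public-coin protocol that uses at most $L-1$ messages, and finds the parity of $\nu_L$ with error probability at most $1/3$, communicates at least $cM/L-L\log_2M$ bits.

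Suppose that the first part of a feature stream depends only on $f_A$ and the rest only on $f_B$. The players can simulate $p$ passes and announce the answer with $2p$ messages of at most $S$ bits. If $2p<L$ and the output reveals the parity of $\nu_L$, then

$$S\ge cM/L^2-\log_2M.\tag{3}$$

The difficulty is to encode the chase with far fewer than $M$ examples. The features then have many linear dependencies, and no non-negative combination of them may act as a shortcut.

### 4.2 Exact and high-accuracy solutions

**Theorem 1:** Let $d\ge n\ge11$ and $r\ge1$ be integers, and let $0\le\lambda\le d^{-4n}$. Consider the square loss $\phi_i(s)=\frac12(y_i-s)^2$ with integer data of magnitude at most $d^4$. Every algorithm that approximates $P_\star$ within a factor of two in fewer than $r\lfloor(n-4)/7\rfloor$ passes has

$$S\ge\frac{c\,\lfloor(d/n)^{1/(r+1)}\rfloor}{(rn)^2}-\log_2d.$$

For $\lambda=0$, the bound already holds for deciding whether $P_\star=0$.

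Appendix A gives the proof. Its main device carries out $2r$ steps of the chase with only seven examples, however large $r$ is.

### 4.3 Constant accuracy

Theorem 1 relies on exponentially small gaps. The next theorem shows that many passes are needed without them.

**Theorem 2:** Let $\phi\ge0$ be convex with $\phi(1)<\phi(0)\le1$, and let $\phi_i(s)=\phi(y_is)$ with $y_i\in\{\pm1\}$. For integers $p\ge1$ and $d\ge4p+4$, set

$$\epsilon:=\frac{\phi(0)-\phi(1)}5,\qquad B:=4p+6,$$

and let $0\le\lambda\le\epsilon/B$. There is a family of datasets with $d$ features and $n=O(p^3\log d)$ examples with the following properties.

1. All entries are multiples of $1/(4p+4)$ of magnitude $O(p)$, and $\rho^2B^2=O(p^3)$.
2. Every $p$-pass algorithm that outputs a number in $[P_\star-\epsilon,\,P_B+\epsilon]$ on this family has
$$S\ge\frac{cd}{72p^3}-\log_2d.$$

The implied constants depend only on $\phi$.

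Appendix B gives the proof. The theorem covers the five losses named in Section 1. Since $P_B\ge P_\star$, it applies in particular to estimating $P_\star$ within $\epsilon$.

## 5. A matching algorithm

Algorithm 1 keeps a working set of features and solves the problem restricted to that set. When an unstored feature correlates with the current dual solution, its sampling weight is increased.

**Algorithm 1:** Sampled working sets, with parameters $q,T,J,\tau$.

1. Set $K:=\lceil(3d)^{1/q}\rceil$, $Q:=KT(n+J+1)$ and $W_0:=\emptyset$. Let $b:=\lceil C_0Q\log(2Q)\rceil$ for a sufficiently large absolute constant $C_0$.
2. For $t=1,\dots,T$:
   - In one pass, draw $b$ independent features with probabilities proportional to $\omega_t(h):=K^{|\{j<t\,:\,h\in V_j\}|}$. Add them to $W_{t-1}$ to obtain $W_t$.
   - Let $\boldsymbol w^{(t)}$ minimize $P$ over non-negative vectors supported on $W_t$, and put $\alpha_i^{(t)}:=-\phi_i'(\langle\boldsymbol w^{(t)},\boldsymbol x_i\rangle)$.
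   - Define $V_t:=\{h\notin W_t:\langle\boldsymbol a_h,\boldsymbol\alpha^{(t)}\rangle_n>\tau\}$.
3. Return $\boldsymbol w^{(T)}$.

The sets $V_j$ are never stored, because membership can be recomputed from the stored features when $\boldsymbol a_h$ arrives. Sampling uses $b$ independent weighted reservoirs. The memory therefore consists of a counter and

$$Tb=O\big(d^{1/q}\,T^2(n+J)\log(2Q)\big)$$

indexed features.

**Theorem 3:** For every integer $q\ge1$, each of the following holds with probability at least $2/3$.

(a) For the square loss with $\lambda=0$, the choice $\tau=J=0$ and $T=qn+1$ returns an exact minimizer.

(b) Let $\lambda>0$, and let the losses be non-negative and $(1/\gamma)$-smooth with $\phi_i(0)\le1$. For $B>0$ and $\epsilon\in(0,1)$, define

$$\kappa:=\frac{\rho^2B^2}{\gamma\epsilon}.$$

The choice $\tau=\epsilon/(4B)$, $J=\lceil32\lambda B^2/\epsilon^2\rceil$ and

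$$T=\left\lfloor q\left(10\kappa^{1/3}+5\lceil\log_2(1/\epsilon)\rceil\right)\right\rfloor+1$$

gives $P(\boldsymbol w^{(T)})\le P_B+\epsilon$.

Appendix C gives the proof. Part (a) is essentially the known guarantee of [2], [7], included to show that Theorem 1 is tight.

## 6. Comparison of the bounds

### 6.1 Exact learning and linear programming

**Corollary 1:** There is an absolute constant $C$ such that, for $n\ge11$ and $(n\log d)^C\le S\le d^{1/C}$, non-negative least squares on integer data bounded by $d^4$ has pass complexity

$$\Theta\!\left(\frac{n\log d}{\log S}\right).$$

To see this, put $\ell:=\log d/\log S\ge C$ and apply Theorem 1 with $r=\lfloor\ell/4\rfloor$. For large $C$ we have $(d/n)^{1/(r+1)}\ge S^{2.9}$ and $(rn)^2\le S$, so the required memory exceeds $S$. Conversely, Theorem 3(a) with $q=\lceil2\ell\rceil$ uses $\sqrt S\,\mathrm{poly}(n,\log d)\le S$ bits.

By Farkas' lemma, $P_\star>0$ exactly when the system

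$$\langle\boldsymbol z,\boldsymbol y\rangle\ge1,\qquad\langle\boldsymbol z,\boldsymbol a_h\rangle\le0\quad(h\in[d])$$

is feasible. The lower bound therefore holds for linear programming in $n$ variables, where it matches the upper bound of [2].

### 6.2 Approximate learning

Fix a smooth loss in Theorem 2, the corresponding $\epsilon$, and a constant $q\ge2$. Suppose that $n$, $\lambda B^2$ and the bit length of the entries are polynomial in $\kappa\log d$. Then $O(\kappa^{1/3})$ passes suffice with memory $d^{1/q}\mathrm{poly}(\kappa,\log d)$. A sufficiently small constant multiple of $\kappa^{1/3}$ passes requires $\Omega(d/\kappa)-\log_2d$ bits. For $d$ large relative to $\kappa$, the pass count is thus determined up to a constant factor.

Taking $d$ to be a large fixed power of $p$ in Theorem 2 shows that any memory polynomial in $n$ forces $\Omega((n/\log n)^{1/3})$ passes. With $\lambda=\epsilon/B$, the SDCA condition number $\max_i\|\boldsymbol x_i\|^2/\lambda$ of these instances is $O(dp^3)$, which is polynomial in $n$. This is consistent with [18], whose algorithm stores $d$ numbers.

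## 7. Conclusions

Sign constraints preserve the iteration bound of SDCA, but they remove the possibility of summarizing the features once. The number of passes rises from one to $\Theta(n\log d/\log S)$ for exact least squares, and to the order of $\kappa^{1/3}$ for approximate learning with smooth losses.

Two questions remain open. Our lower bounds use a worst-case order of the features and do not cover random order. Also, at polynomial precision and in terms of $n$ alone, a gap remains between our exponent $1/3$ and the exponent $1/2$ of interior-point methods.

## Appendix A: Proof of Theorem 1

Let $N:=\lfloor(n-4)/7\rfloor$, $L:=2rN$ and $M:=\lfloor(d/n)^{1/(r+1)}\rfloor$. The claim is trivial for $M=1$, so assume $M\ge2$. Put $Z:=M^{4r+2}\le d^4$. For a string $\boldsymbol v=(v_0,\dots,v_{2r})\in\Sigma^{2r+1}$, define

$$X(\boldsymbol v):=\sum_{j=0}^{2r}v_jM^{2r-j},\qquad Y(\boldsymbol v):=\sum_{j=0}^{2r}(-1)^jv_jM^{2r-j}.$$

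**Lemma 1:** If $\boldsymbol v$ and $\boldsymbol v'$ first differ at position $j$, then

$$H(\boldsymbol v,\boldsymbol v'):=\big(X(\boldsymbol v)-X(\boldsymbol v')\big)\big(Y(\boldsymbol v)-Y(\boldsymbol v')\big)$$

has sign $(-1)^j$, and $1\le|H(\boldsymbol v,\boldsymbol v')|\le Z$.

**Proof of Lemma 1:** In each factor, position $j$ contributes at least $M^{2r-j}$ in absolute value. The later positions together contribute at most $M^{2r-j}-1$. The factors are therefore non-zero integers with the signs of $v_j-v_j'$ and $(-1)^j(v_j-v_j')$, respectively. Each has magnitude below $M^{2r+1}$.

q.e.d. of Lemma 1

Call $\boldsymbol v$ *A-consistent* if $v_j=f_A(v_{j-1})$ for every odd $j$. Call it *B-consistent* if $v_j=f_B(v_{j-1})$ for every even $j\ge2$. There are $M^{r+1}$ strings of each kind. For $k\in[N]$, the string

$$\boldsymbol v^k:=(\nu_{2r(k-1)},\dots,\nu_{2rk})$$

is consistent in both senses.

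*The graph.* Introduce symbol nodes $R_k(v)$ for $0\le k\le N$ and $v\in\Sigma$, string nodes $U_k(\boldsymbol v)$ for $k\in[N]$ and $\boldsymbol v\in\Sigma^{2r+1}$, and a sink. There are three types of edges:

1. $R_{k-1}(v_0)\to U_k(\boldsymbol v)$ for every B-consistent $\boldsymbol v$;
2. $U_k(\boldsymbol v)\to R_k(v_{2r})$ for every A-consistent $\boldsymbol v$;
3. $R_N(v)\to\mathrm{sink}$ for every odd $v$.

*The dataset.* Give each layer $R_k$ three coordinates of $\mathbb R^n$, each layer $U_k$ four coordinates, and the sink one. This uses $7N+4\le n$ coordinates. Embed each node by a vector $E(\cdot)$ that vanishes outside its own layer, where it equals

$$E(R_k(v))=(1,v,v^2),\qquad E(U_k(\boldsymbol v))=\big(1,X(\boldsymbol v),Y(\boldsymbol v),X(\boldsymbol v)Y(\boldsymbol v)\big),\qquad E(\mathrm{sink})=1.$$

Each edge gives the feature $E(\mathrm{head})-E(\mathrm{tail})$. The label vector is $\boldsymbol y:=E(\mathrm{sink})-E(R_0(0))$.

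There are at most $2NM^{r+1}+M\le d$ features, and we pad with zero features. All entries are integers of magnitude at most $Z$. Alice can generate the features of type 2, and Bob all the others.

*The case of odd $\nu_L$.* The strings $\boldsymbol v^1,\dots,\boldsymbol v^N$ give a path of $2N+1$ edges from $R_0(0)$ to the sink. Its features sum to $\boldsymbol y$, so

$$P_\star\le\lambda n/2.\tag{A·1}$$

*The case of even $\nu_L$.* Define a potential on the nodes by

$$G(R_k(v)):=Z^{2(N-k)}(v-\nu_{2rk})^2,\qquad G(U_k(\boldsymbol v)):=Z^{2(N-k)+1}H(\boldsymbol v,\boldsymbol v^k),$$

and $G(\mathrm{sink}):=1$. Expanding the products shows that $G=\langle\boldsymbol z,E(\cdot)\rangle$ for a vector $\boldsymbol z$ with $\|\boldsymbol z\|_\infty\le Z^{2N+1}$. We check that $G$ does not increase along any edge.

- Type 1 with $v_0\ne v_0^k$. The tail has potential at least $Z^{2(N-k)+2}$. By Lemma 1, the head has at most this potential.
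- Type 1 with $v_0=v_0^k$. The tail has potential zero. Both $\boldsymbol v$ and $\boldsymbol v^k$ are B-consistent, so they are equal or first differ at an odd position. The head has potential at most zero.
- Type 2. If $\boldsymbol v=\boldsymbol v^k$, both potentials vanish. Otherwise the two A-consistent strings first differ at an even position. The tail then has potential at least $Z^{2(N-k)+1}$, while the head has at most $Z^{2(N-k)}M^2$.
- Type 3. Since $v$ is odd, $v\ne\nu_L$, and the tail has potential at least one.

Thus $\langle\boldsymbol z,\boldsymbol a_h\rangle\le0$ for all $h$, whereas $\langle\boldsymbol z,\boldsymbol y\rangle=1$. By the Cauchy–Schwarz inequality, $\|\boldsymbol y-\sum_hw_h\boldsymbol a_h\|\ge1/\|\boldsymbol z\|$ for every $\boldsymbol w\ge\boldsymbol 0$. Hence

$$P_\star\ge\frac1{2n^2Z^{4N+2}}\ge\frac1{2n^2d^{3n}}.\tag{A·2}$$

Since $\lambda\le d^{-4n}$ and $d^n>4n^3$, the bound (A·2) exceeds four times the bound (A·1). A factor-two estimate therefore reveals the parity of $\nu_L$. For $\lambda=0$, so does deciding whether $P_\star=0$. Fewer than $rN$ passes means $2p<L$, and (3) with $L\le rn$ gives the claim.

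q.e.d. of Theorem 1

## Appendix B: Proof of Theorem 2

Set

$$L:=2p+1,\qquad M:=\left\lfloor\frac d{L+1}\right\rfloor\ge2,\qquad\delta:=\frac1{4(L+1)},\qquad m:=\lceil4\delta^{-2}\ln M\rceil.$$

**Lemma 2:** There are vectors $\boldsymbol c_v\in\{\pm1\}^m$, $v\in\Sigma$, with $|\langle\boldsymbol c_v,\boldsymbol c_{v'}\rangle|\le\delta m$ whenever $v\ne v'$.

**Proof of Lemma 2:** Choose the vectors independently and uniformly. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-\delta^2m/2}\le2/M^2$. There are fewer than $M^2/2$ pairs.

q.e.d. of Lemma 2

*The dataset.* Divide $\mathbb R^{(L+1)m}$ into blocks $0,\dots,L$ of length $m$. Write $\boldsymbol c_{k,v}$ for $\boldsymbol c_v$ placed in block $k$. Each feature is specified by one of the following pairs $(\beta,\boldsymbol\xi)$:

| Feature | $\beta$ | $\boldsymbol\xi$ |
|---|---|---|
| start | $1$ | $\boldsymbol c_{0,0}$ |
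| step $(k,v)$, for $k\in[L]$ and $v\in\Sigma$ | $-2\delta$ | $\boldsymbol c_{k,f_k(v)}-\boldsymbol c_{k-1,v}$ |
| end $v$, for odd $v\in\Sigma$ | $-2\delta$ | $-\boldsymbol c_{L,v}$ |

There are at most $(L+1)M\le d$ features, and we pad with zero features. Alice can generate the steps with odd $k$, and Bob all the other features.

Put $\theta:=1/\lceil1/\epsilon\rceil$ and $A:=(L+1)/\theta$. Create an example $(j,y)$ with label $y$ for every $j\in[(L+1)m]$ and $y\in\{\pm1\}$. Thus $n=2(L+1)m=O(p^3\log d)$.

On example $(j,y)$, the feature $(\beta,\boldsymbol\xi)$ takes the value $y\beta+A\xi_j$. A unit weight on it therefore contributes $\beta+yA\xi_j$ to the margin. Its mean square over the examples is at most $1+2A^2/(L+1)=O(p)$. This proves the first assertion.

*The case of odd $\nu_L$.* Put weight two on the start feature, the steps $(k,\nu_{k-1})$, and the end feature $\nu_L$. Their vectors $\boldsymbol\xi$ sum to zero. Their numbers $\beta$ sum to $1-2\delta(L+1)=1/2$. Every margin therefore equals one. The weight vector has $\ell_1$ norm $B$ and squared Euclidean norm $2B$, so

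$$P_B\le\phi(1)+\lambda B\le\phi(1)+\epsilon.\tag{A·3}$$

*The case of even $\nu_L$.* Let $\boldsymbol z:=\frac1m\sum_{k=0}^L\boldsymbol c_{k,\nu_k}$. Every feature satisfies

$$\beta\le\langle\boldsymbol z,\boldsymbol\xi\rangle.\tag{A·4}$$

Indeed, the right side equals one for the start feature and zero for the steps $(k,\nu_{k-1})$. By Lemma 2, it is at least $-2\delta$ for the other steps. It is at least $-\delta$ for the end features, because $v\ne\nu_L$ for odd $v$.

Since $mz_j=\pm1$, the numbers

$$\mu_{j,y}:=\frac{1-y\theta mz_j}{n}$$

form a probability distribution on the examples with $\mu_{j,y}\le(1+\theta)/n$. By (A·4),

$$\sum_{j,y}\mu_{j,y}(\beta+yA\xi_j)=\beta-\frac{2A\theta m}{n}\langle\boldsymbol z,\boldsymbol\xi\rangle=\beta-\langle\boldsymbol z,\boldsymbol\xi\rangle\le0.$$

Consequently, the margins $s_{j,y}$ of any $\boldsymbol w\ge\boldsymbol 0$ have a non-positive $\mu$-mean. Convexity and $\phi(1)<\phi(0)$ imply $\phi(s)\ge\phi(0)$ for $s\le0$. Non-negativity of $\phi$ and Jensen's inequality now give

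$$P(\boldsymbol w)\ge\frac1{1+\theta}\sum_{j,y}\mu_{j,y}\phi(s_{j,y})\ge\frac{\phi(0)}{1+\theta}\ge\phi(0)-\epsilon=\phi(1)+4\epsilon.\tag{A·5}$$

By (A·3) and (A·5), a valid output is at most $\phi(1)+2\epsilon$ in the odd case and at least $\phi(1)+3\epsilon$ in the even case. Apply (3) with $M\ge d/(8p)$ and $L\le3p$.

q.e.d. of Theorem 2

## Appendix C: Proof of Theorem 3

Write $P^{(t)}:=P(\boldsymbol w^{(t)})$ and $g_{h,t}:=\langle\boldsymbol a_h,\boldsymbol\alpha^{(t)}\rangle_n$. The values $P^{(t)}$ are non-increasing.

**Lemma 3:** In either setting of Theorem 3, with probability at least $2/3$, every feature belongs to at most $q$ of the sets $V_1,\dots,V_T$.

**Lemma 4:** In setting (b), suppose that the event of Lemma 3 holds. Let $\boldsymbol u$ attain $P_B$, and define

$$B_t:=\sum_{h\in V_t}u_h,\qquad\Delta_t:=P^{(t)}-P^{(t+q)}.$$

Then, for $t\le T-q$,

$$P^{(t)}-P_B\le\frac\epsilon4+\Delta_t+\rho B_t\sqrt{2\Delta_t/\gamma}.\tag{A·6}$$

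**Proof of Lemma 3:** At most $J$ features in $W_t$ have $g_{h,t}>\tau$. In (a), restricted optimality gives $g_{h,t}\le0$ on $W_t$. In (b), it gives

$$\frac1{2\lambda}\sum_{h\in W_t}(g_{h,t})_+^2=\frac\lambda2\|\boldsymbol w^{(t)}\|^2\le P(\boldsymbol 0)\le1,$$

so there are at most $2\lambda/\tau^2\le J$ such features.

Thus $V_t$ consists of the features in a halfspace of $\mathbb R^n$, with at most $J$ removed. By Sauer's lemma, sets of this form have at most $\Pi:=(2b+1)^{n+J+1}$ traces on any $2b$ features.

We use the $\eta$-net bound [3]: if a set family has at most $\Pi$ traces on any $2b$ points and $b\ge8/\eta$, then $b$ independent samples miss some member of measure greater than $\eta$ with probability at most $2\Pi\,2^{-\eta b/2}$. Apply it conditionally on the earlier rounds, with $\eta=1/(KT)$. For large $C_0$, the failure probability is at most $1/(3T)$.

The sample of round $t$ misses $V_t$. Hence, with probability at least $2/3$, every round satisfies $\omega_t(V_t)\le\omega_t([d])/(KT)$. On this event,

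$$\omega_{T+1}([d])\le d(1+1/T)^T<3d\le K^q.$$

No weight can therefore have been multiplied by $K$ more than $q$ times.

q.e.d. of Lemma 3

**Proof of Lemma 4:** The function $D_{W_t}$ is $\gamma$-strongly concave in $\|\cdot\|_n$ and attains its maximum $P^{(t)}$ at $\boldsymbol\alpha^{(t)}$. For $t<j\le t+q$,

$$P^{(j)}=D_{W_j}(\boldsymbol\alpha^{(j)})\le D_{W_t}(\boldsymbol\alpha^{(j)})\le P^{(t)}-\frac\gamma2\|\boldsymbol\alpha^{(j)}-\boldsymbol\alpha^{(t)}\|_n^2.$$

It follows that

$$|g_{h,t}-g_{h,j}|\le\rho\sqrt{2\Delta_t/\gamma}\quad\text{for all }h.\tag{A·7}$$

Apply the Fenchel–Young inequality to $P(\boldsymbol u)$ at $\boldsymbol\alpha^{(t)}$, and use $u_hg-\lambda u_h^2/2\le g_+^2/(2\lambda)$ for $h\in W_t$. This yields

$$P^{(t)}-P_B\le\sum_{h\notin W_t}\Big(u_hg_{h,t}-\frac\lambda2u_h^2\Big).\tag{A·8}$$

A term with $h\notin V_t$ is at most $\tau u_h$. For $h\in V_t$, choose a round $j(h)\in\{t+1,\dots,t+q\}$ as follows.

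- If $h\notin W_{t+q}$, Lemma 3 provides such a round with $h\notin V_{j(h)}$. Then $g_{h,j(h)}\le\tau$.
- If $h\in W_{t+q}$, take the round in which $h$ entered the working set.

By (A·7), replacing $g_{h,t}$ with $g_{h,j(h)}$ for all $h\in V_t$ changes the right side of (A·8) by at most $\rho B_t\sqrt{2\Delta_t/\gamma}$. After this replacement, each term of the first kind is at most $\tau u_h$. The terms of the second kind with $j(h)=j$ sum to at most

$$\sum_{h\in W_j\setminus W_{j-1}}\frac{(g_{h,j})_+^2}{2\lambda}=D_{W_{j-1}}(\boldsymbol\alpha^{(j)})-P^{(j)}\le P^{(j-1)}-P^{(j)}.$$

Summing over $j$ gives $\Delta_t$. Finally, $\sum_h\tau u_h\le\epsilon/4$.

q.e.d. of Lemma 4

We prove both parts of the theorem on the event of Lemma 3.

For (a), Carathéodory's theorem provides a minimizer $\boldsymbol u$ with at most $n$ non-zero entries. If $\boldsymbol w^{(t)}$ is not optimal, convexity and complementary slackness give

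$$0<P^{(t)}-P(\boldsymbol u)\le\sum_hu_hg_{h,t}.$$

Some $h$ in the support of $\boldsymbol u$ then has $g_{h,t}>0$, and so lies in $V_t$. This can happen in at most $qn<T$ rounds. Since $P^{(t)}$ is non-increasing, $\boldsymbol w^{(T)}$ is optimal.

For (b), suppose that $P^{(T)}-P_B>\epsilon$. Every gap $P^{(t)}-P_B$ then lies in $(\epsilon,1]$. For $0\le k<\lceil\log_2(1/\epsilon)\rceil$, put $e_k:=2^k\epsilon$. Let $I_k$ be the interval of rounds whose gap lies in $(e_k,2e_k]$.

Discard the last $q$ rounds of $I_k$, or all of them if there are fewer. Every remaining round $t$ has $t+q\in I_k$. Summing over the remaining rounds, telescoping and Lemma 3 give

$$\sum_t\Delta_t\le qe_k,\qquad\sum_tB_t\le qB.$$

At most $4q$ of these rounds have $\Delta_t>e_k/4$. In each of the others, (A·6) gives $\rho B_t\sqrt{2\Delta_t/\gamma}>e_k/2$, that is,

$$1<2\left(\frac{\rho^2}{\gamma e_k^2}\right)^{1/3}B_t^{2/3}\Delta_t^{1/3}.$$

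By Hölder's inequality, the number of such rounds is at most

$$2\left(\frac{\rho^2}{\gamma e_k^2}\right)^{1/3}(qB)^{2/3}(qe_k)^{1/3}=2q\,\kappa^{1/3}2^{-k/3}.$$

Hence $|I_k|\le5q+2q\kappa^{1/3}2^{-k/3}$. Summing over $k$ gives

$$T\le5q\lceil\log_2(1/\epsilon)\rceil+10q\kappa^{1/3},$$

which contradicts the choice of $T$.

q.e.d. of Theorem 3
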